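\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\setto}{\rightrightarrows}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inter}{int}

\title{Lower- and upper-$C^2$ integrands: a short proof of their characterization, with a fixed index set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
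\maketitle

\begin{abstract}
We give a short proof of the theorem of Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en that characterizes lower-$C^2$ normal integrands by an ascent inequality, by a quadratic-affine envelope, and by a convex-minus-quadratic decomposition, all with the same integrable curvature modulus. The proof has two steps. Each of the three representations gives the ascent inequality through one estimate of a difference quotient. Conversely, one explicit formula produces all three representations from that inequality. Neither subdifferential calculus nor the measurability of subdifferential mappings is needed. The argument also shows that the random index set can always be replaced by the closed unit ball of the decision space.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The objective of a stochastic program is usually an average
\[
x\mapsto\int_\Xi\varphi(\xi,x)\,\Pp(d\xi)
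\]
of sample functions $\varphi_\xi:=\varphi(\xi,\cdot)$ on $\R^d$. When each $\varphi_\xi$ is the optimal value of an inner problem with smooth data, differentiability is generally lost, but a one-sided bound on the curvature survives. Lower-$C^2$ functions (local maxima of compact families of $C^2$ functions) and their negatives, the upper-$C^2$ functions, describe this situation.

The deterministic theory is classical. Rockafellar \cite{Rock82} showed that a function is lower-$C^2$ exactly when adding a quadratic makes it locally convex; see also \cite[Theorem~10.33]{RW}. For the description of such functions by subgradient inequalities, see Vial \cite{Vial} and Clarke, Stern and Wolenski \cite[Theorem~5.1]{CSW}. The upper-$C^2$ version serves as a nonsmooth descent lemma in \cite[Proposition~2.2]{APT} and \cite[Proposition~3.2]{ACPT}, and its random counterpart is the structural hypothesis of the stochastic algorithm in \cite{AJPTalg}.

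Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite[Theorem~3.1]{AJPT} extended these equivalences to normal integrands. The additional difficulty is that the representing objects must be measurable in $\xi$. Their proof, the only one we know of, has five implications and takes the graph of the Clarke subdifferential $\partial\varphi_\xi$ over a compact set as a random index set. It therefore needs the closedness and local boundedness of $\partial\varphi_\xi$, the measurability of subdifferential graphs \cite[Theorem~14.56]{RW}, and a measurable maximum theorem for random compact sets. To reach the ascent inequality, it also uses the subgradient formula for max-functions \cite[Theorem~10.31]{RW}, a sum rule, and the agreement of the Clarke and convex subdifferentials.

Our contribution is a proof of the full theorem that uses none of these tools. We index the affine minorants of $\varphi_\xi+\frac{\varrho(\xi)}2\|\cdot\|^2$ by their slopes alone, and we admit \emph{every} slope in a sufficiently large ball. Superfluous slopes do no harm, so we never have to determine, measurably or otherwise, which of them are subgradients. The radius of the ball and the best intercept for each slope are extrema of function values over a fixed compact set, and hence are measurable as countable suprema or infima. After rescaling, the index set is the unit ball of $\R^d$ for every $\xi$.

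The ingredients come from elementary convex analysis. The first half of our proof is the standard deterministic argument for weakly convex functions (cf.\ \cite{Rock82,Vial}). In the second half, the best intercept is the negative of a Fenchel conjugate. Restricting the slopes to a ball is the dual form of the Pasch--Hausdorff regularization \cite[Example~9.11]{RW}, long used to extend convex Lipschitz functions \cite{CM,HU}. Fixed compact parameter sets also occur in the representation of convex Hamiltonians; see, e.g., \cite{Misztela}. The passage from the quadratic-affine envelope to the other two representations follows \cite{AJPT}. What we add is the observation that the conjugate, with an explicit random radius, settles all the measurability and compactness questions in the theorem at once.

Section~\ref{sec:preliminaries} contains the definitions and the background facts that we use. The theorem and its upper-$C^2$ counterpart are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} comments on the hypotheses.

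\section{Notation and preliminaries}\label{sec:preliminaries}

We work on a probability space $(\Xi,\mathcal F,\Pp)$, and ``almost every $\xi$'' means every $\xi$ outside a null set in $\mathcal F$. Elements of $L^p_\Pp$ are represented by real-valued measurable functions. We write $\B_r[x]$ for the closed Euclidean ball in $\R^d$ with center $x$ and radius $r$, and $\B$ for $\B_1[0]$. Matrices carry the operator norm.

\subsection{Normal integrands and Carath\'eodory mappings}

Let $X$ be a metric space. A multifunction $C:\Xi\setto X$ is \emph{measurable} when $\{\xi:C(\xi)\cap U\ne\emptyset\}\in\mathcal F$ for all open $U\subseteq X$. We call $C$ a \emph{random compact index set} if, in addition, $X$ is Polish and the values of $C$ are nonempty and compact. A trivial example is $C(\xi)\equiv X=\B$.

A mapping on $\Xi\times X$ is \emph{Carath\'eodory} when it is measurable in the first argument and continuous in the second. If $X$ is a product, continuity is understood jointly. A function $\varphi:\Xi\times\R^d\to\R$ is a \emph{normal integrand} when $\xi\mapsto\epi\varphi_\xi$ is closed-valued and measurable. It is called convex (concave) when almost every $\varphi_\xi$ is. We use the following basic link between the two notions \cite[Proposition~14.28 and Example~14.29]{RW}.
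\begin{enumerate}[label=(F\arabic*),series=facts]
\item\label{F:normal} A normal integrand is measurable in $\xi$ for each fixed $x$. A Carath\'eodory function $\Xi\times\R^d\to\R$ is a normal integrand.
\end{enumerate}

All the measurability in our construction comes from the next standard observation.

\begin{lemma}\label{lem:max}
Let $T$ and $Y$ be metric spaces, with $T$ nonempty and compact, and let $G:\Xi\times T\times Y\to\R$ be Carath\'eodory. Then $\max_{t\in T}G(\xi,t,y)$ and $\min_{t\in T}G(\xi,t,y)$ are Carath\'eodory functions of $(\xi,y)$.
\end{lemma}

\begin{proof}
The maximum equals the supremum over a countable dense subset of $T$, so it is measurable in $\xi$. If $y_n\to y$, then $G(\xi,\cdot,y_n)\to G(\xi,\cdot,y)$ uniformly because $T$ is compact, so the maxima converge. For the minimum, consider $-G$.
\end{proof}

\subsection{Convex functions and the Clarke subdifferential}

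For a function $\psi$ that is Lipschitz near $x\in\R^d$, Clarke's directional derivative and subdifferential are
\[
\psi^\circ(x;u):=\limsup_{z\to x,\ s\downarrow0}\frac{\psi(z+su)-\psi(z)}{s},
\qquad
\partial\psi(x):=\{v:\langle v,u\rangle\le\psi^\circ(x;u)\ \ \forall u\in\R^d\}.
\]
Besides these definitions and the Hessian test for convexity, the proof of the theorem needs two textbook facts.
\begin{enumerate}[resume*=facts]
\item\label{F:convex} A real-valued convex function on an open convex subset of $\R^d$ is locally Lipschitz \cite[Theorem~10.4]{Rock70}.
\item\label{F:nonempty} If $\psi$ is Lipschitz near $x$, then $\partial\psi(x)\ne\emptyset$ \cite[Proposition~2.1.2]{Clarke}.
\end{enumerate}

\subsection{Lower- and upper-$C^2$ integrands}

The following notion is that of \cite[Definition~2.4]{AJPT}.

\begin{definition}[Lower- and upper-$C^2$ normal integrands]\label{def:C2}
Let $\varrho:\Xi\to[0,\infty)$ be measurable. A normal integrand $\varphi$ is \emph{lower-$C^2$ around $\bar x$ with curvature modulus $\varrho$} if one can find a compact convex neighborhood $V$ of $\bar x$, a random compact index set $C:\Xi\setto X$ and a Carath\'eodory function $g:\Xi\times X\times\R^d\to\R$ with these properties for almost every $\xi$:
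\begin{enumerate}[label=(\roman*)]
\item each $g(\xi,t,\cdot)$, $t\in X$, is $C^2$ on an open set containing $V$, and $\nabla_xg$ and $\nabla_x^2g$ are continuous in $(t,x)$;
\item $\|\nabla^2_xg(\xi,t,x)\|\le\varrho(\xi)$ whenever $t\in C(\xi)$ and $x\in V$;
\item $\varphi_\xi(x)=\max_{t\in C(\xi)}g(\xi,t,x)$ for all $x\in V$.
\end{enumerate}
With a minimum in place of the maximum in (iii), $\varphi$ is called \emph{upper-$C^2$}.
\end{definition}

\section{Characterizations over a fixed index set}\label{sec:main}

We now state \cite[Theorem~3.1]{AJPT}. The modulus is fixed in advance, which incorporates the assertion there that one $\varrho$ serves in all four items. As in \cite{AJPT}, the neighborhood may change from item to item. The last sentence of the statement is an addition.

\begin{theorem}[Characterizations of lower-$C^2$ normal integrands]\label{thm:main}
Consider a normal integrand $\varphi:\Xi\times\R^d\to\R$, a point $\bar x\in\R^d$, an exponent $p\in[1,\infty]$ and a nonnegative $\varrho\in L^p_\Pp$. The four conditions below are equivalent.
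\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{a} $\varphi$ is lower-$C^2$ around $\bar x$ with curvature modulus $\varrho$.

\item\label{b} For some compact convex neighborhood $V$ of $\bar x$ and almost every $\xi$, the function $\varphi_\xi$ is locally Lipschitz on a neighborhood of $V$ and satisfies
\begin{equation}\label{eq:ascent}
\varphi_\xi(y)\ge\varphi_\xi(x)+\langle v,y-x\rangle-\frac{\varrho(\xi)}2\|y-x\|^2
\qquad\text{for all }x,y\in V,\ v\in\partial\varphi_\xi(x).
\end{equation}

\item\label{c} For some compact convex neighborhood $V$ of $\bar x$, some random compact index set $C:\Xi\setto X$ and some Carath\'eodory mappings $a:\Xi\times X\to\R^d$ and $b:\Xi\times X\to\R$, almost every $\xi$ satisfies
\begin{equation}\label{eq:envelope}
\varphi_\xi(x)=\max_{t\in C(\xi)}\Big\{-\frac{\varrho(\xi)}2\|x\|^2+\langle a(\xi,t),x\rangle+b(\xi,t)\Big\}
\qquad\text{for all }x\in V.
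\end{equation}

\item\label{d} For some compact convex neighborhood $V$ of $\bar x$ and some convex normal integrand $f:\Xi\times\R^d\to\R$, almost every $\xi$ satisfies
\[
\varphi_\xi(x)=f_\xi(x)-\frac{\varrho(\xi)}2\|x\|^2\qquad\text{for all }x\in V.
\]
\end{enumerate}
When they hold, one may take $C(\xi)\equiv X=\B$ in \ref{a} and \ref{c}.
\end{theorem}

\begin{proof}
Put $h_\xi:=\varphi_\xi+\frac{\varrho(\xi)}2\|\cdot\|^2$.

\medskip
\noindent\emph{Step 1: each of \ref{a}, \ref{c} and \ref{d} implies \ref{b}.}
In all three cases, almost every $h_\xi$ is convex on $V$. Indeed, under \ref{d} it equals $f_\xi$, under \ref{c} it is a maximum of affine functions, and under \ref{a} it is the maximum of the functions $g(\xi,t,\cdot)+\frac{\varrho(\xi)}2\|\cdot\|^2$, $t\in C(\xi)$, whose Hessians are positive semidefinite on $V$.

Fix such a $\xi$. By \ref{F:convex}, $\varphi_\xi$ is locally Lipschitz on $\inter V$. Let $x,y\in\inter V$ and $u:=y-x$. For $z$ near $x$, both $z$ and $z+u$ lie in $V$, so that $h_\xi(z+su)-h_\xi(z)\le s\,(h_\xi(z+u)-h_\xi(z))$ for $s\in(0,1]$. In terms of $\varphi_\xi$, this reads
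\[
\frac{\varphi_\xi(z+su)-\varphi_\xi(z)}{s}\le\varphi_\xi(z+u)-\varphi_\xi(z)+(1-s)\frac{\varrho(\xi)}2\|u\|^2 .
\]
Letting $z\to x$ and $s\downarrow0$, we get, for every $v\in\partial\varphi_\xi(x)$,
\[
\langle v,u\rangle\le\varphi_\xi^\circ(x;u)\le\varphi_\xi(y)-\varphi_\xi(x)+\frac{\varrho(\xi)}2\|u\|^2 .
\]
Thus \ref{b} holds on any closed ball around $\bar x$ contained in $\inter V$.

\medskip
\noindent\emph{Step 2: \ref{b} implies \ref{a}, \ref{c} and \ref{d}.}
Let $N$ be the exceptional null set in \ref{b}, and redefine $h_\xi:=0$ for $\xi\in N$. By \ref{b} and \ref{F:normal}, $h$ is then Carath\'eodory on $\Xi\times V$. Choose $r>0$ with $\B_{2r}[\bar x]\subseteq V$ and define, for $t\in\B$ and $x\in\R^d$,
\begin{equation}\label{eq:construction}
\begin{aligned}
K(\xi)&:=\frac2r\max_{y\in V}|h_\xi(y)|, &\qquad
b(\xi,t)&:=\min_{y\in V}\big\{h_\xi(y)-\langle K(\xi)t,y\rangle\big\},\\
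a(\xi,t)&:=K(\xi)t, &
f_\xi(x)&:=\max_{t\in\B}\big\{\langle a(\xi,t),x\rangle+b(\xi,t)\big\}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:max}, $K$ is measurable and $a$, $b$ and $f$ are Carath\'eodory. We claim that
\begin{equation}\label{eq:claim}
f_\xi(x)=h_\xi(x)\qquad\text{for all }\xi\notin N\text{ and }x\in\B_r[\bar x].
\end{equation}

Fix such $\xi$ and $x$. Taking $y=x$ in the definition of $b$ gives $f_\xi(x)\le h_\xi(x)$. For the reverse inequality, pick $v\in\partial\varphi_\xi(x)$ by \ref{F:nonempty} and set $w:=v+\varrho(\xi)x$. Adding $\frac{\varrho(\xi)}2\|y\|^2$ to both sides of \eqref{eq:ascent} yields
\begin{equation}\label{eq:support}
h_\xi(y)\ge h_\xi(x)+\langle w,y-x\rangle\qquad\text{for all }y\in V.
\end{equation}
Since $\B_r[x]\subseteq V$, it follows that
\[
r\|w\|=\max_{y\in\B_r[x]}\langle w,y-x\rangle\le2\max_{y\in V}|h_\xi(y)|=rK(\xi).
\]
Hence $w=K(\xi)t$ for some $t\in\B$. For this $t$, \eqref{eq:support} says that $b(\xi,t)=h_\xi(x)-\langle w,x\rangle$. Therefore $f_\xi(x)\ge h_\xi(x)$, which proves \eqref{eq:claim}.

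Identity \eqref{eq:claim} is \ref{c} on $\B_r[\bar x]$, with $C(\xi)\equiv X=\B$. It is also \ref{d}, because $f$ is finite, convex in $x$, and normal by \ref{F:normal}. Finally, it gives \ref{a}: the expression $g(\xi,t,x)$ in braces in \eqref{eq:envelope} is Carath\'eodory, with $\nabla_xg=a(\xi,t)-\varrho(\xi)x$ and $\nabla_x^2g=-\varrho(\xi)I$, so it satisfies (i) and (ii) of Definition~\ref{def:C2} for every $\xi$.
\end{proof}

The subgradient $v$ in Step~2 serves only to verify \eqref{eq:claim} at one pair $(\xi,x)$. It does not enter \eqref{eq:construction}, which is why it need not be chosen measurably.

Reversing signs gives \cite[Corollary~3.2]{AJPT}, again with a fixed index set.

\begin{corollary}[Characterizations of upper-$C^2$ normal integrands]\label{cor:upper}
Let $\varphi$, $\bar x$, $p$ and $\varrho$ be as in Theorem~\ref{thm:main}. The conditions below are equivalent, where each of (b)--(d) is required for some compact convex neighborhood $V$ of $\bar x$ and almost every $\xi$.
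\begin{enumerate}[label=(\alph*)]
\item $\varphi$ is upper-$C^2$ around $\bar x$ with curvature modulus $\varrho$.
\item $\varphi_\xi$ is locally Lipschitz on a neighborhood of $V$, and
\[
\varphi_\xi(y)\le\varphi_\xi(x)+\langle v,y-x\rangle+\frac{\varrho(\xi)}2\|y-x\|^2
\qquad\text{for all }x,y\in V,\ v\in\partial\varphi_\xi(x).
\]
\item $\varphi_\xi(x)=\min_{t\in C(\xi)}\big\{\frac{\varrho(\xi)}2\|x\|^2+\langle a(\xi,t),x\rangle+b(\xi,t)\big\}$ on $V$, with a random compact index set $C:\Xi\setto X$ and Carath\'eodory mappings $a$ and $b$.
\item $\varphi_\xi=f_\xi+\frac{\varrho(\xi)}2\|\cdot\|^2$ on $V$, with a concave normal integrand $f:\Xi\times\R^d\to\R$.
\end{enumerate}
When they hold, one may take $C(\xi)\equiv X=\B$ in (a) and (c).
\end{corollary}

\begin{proof}
The preceding proof uses the normality of $\varphi$ only through the measurability of each $\varphi(\cdot,x)$, so it applies to $-\varphi$. Step~1 uses nothing about $f$ but its convexity, and the function $f$ built in Step~2 is Carath\'eodory, so that $-f$ is normal too. It remains to recall that $\partial(-\varphi_\xi)(x)=-\partial\varphi_\xi(x)$ \cite[Proposition~2.3.1]{Clarke}.
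\end{proof}

We close the section by illustrating the role of the radius $K$, which is not required to be integrable.

\begin{example}[A random kink]
Let $d=1$ and $\varphi_\xi(x)=\lambda(\xi)|x|$, with $\lambda\ge0$ measurable. Take $\bar x=0$, $\varrho=0$, $V=[-2,2]$ and $r=1$. Then \eqref{eq:construction} gives $K=4\lambda$ and
\[
\varphi_\xi(x)=\max_{|t|\le1}\big\{4\lambda(\xi)tx-2\lambda(\xi)\max\{4|t|-1,0\}\big\}\qquad\text{for }|x|\le1 .
\]
When $\lambda(\xi)>0$, the slopes with $|t|>1/4$ are not subgradients of $\varphi_\xi$ at any point, and their intercepts keep them inactive.
\end{example}

\begin{remark}[Integrable slopes]
Suppose that the conditions of Theorem~\ref{thm:main} hold and that $\varphi(\cdot,x)\in L^p_\Pp$ for all $x$ near $\bar x$. In Step~2, let $V$ be a cube centered at $\bar x$, small enough that this integrability, \ref{b} and \ref{d} all hold on it. Let $m(\xi)$ be the largest value of $|h_\xi|$ at the center and the vertices, so that $m\in L^p_\Pp$. For almost every $\xi$, convexity gives
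\[
-3m(\xi)\le2h_\xi(\bar x)-h_\xi(2\bar x-y)\le h_\xi(y)\le m(\xi)\qquad\text{for all }y\in V.
\]
Hence $K\le6m/r$ belongs to $L^p_\Pp$. As $f_\xi$ is $K(\xi)$-Lipschitz, $\varphi_\xi$ is Lipschitz on $\B_r[\bar x]$ with the $p$-integrable modulus $K+(\|\bar x\|+r)\varrho$. This recovers the main implication of \cite[Corollary~5.1]{AJPT}.
\end{remark}

\section{Concluding comments}\label{sec:conclusion}

Random index sets are convenient for modeling, for instance as recourse sets, but they do not enlarge the classes of lower- and upper-$C^2$ integrands. The unit ball of $\R^d$ always suffices, and \eqref{eq:construction} computes the coefficients from $\varrho$ and the values of $\varphi$. The proof uses neither the completeness of the probability space, which is assumed in \cite{AJPT}, nor the integrability of $\varrho$. Theorem~\ref{thm:main} thus holds for every measurable modulus $\varrho:\Xi\to[0,\infty)$.

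\end{document}
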